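# The Master Step of Distributed ADMM With Task-Dependent Penalties: A Complexity Dichotomy for Concave Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed ADMM for multitask learning gives each task its own penalty parameter. Its master node must globally minimize a concave function of singular values plus a weighted quadratic. When the parameters are equal, one singular value decomposition suffices. This article determines what happens when they differ. Every concave penalty has two explicit thresholds. The master step has a closed form if all parameters lie below the first, and it is convex if all lie above the second. On every other nondegenerate range, it is NP-hard to approximate within some constant factor, even with only two parameter values. Consequently, unless P = NP, the rank and the nuclear norm are the only concave singular value penalties for which multivariate regression is tractable for all designs. We also give a polynomial-time approximation with factor $e=2.718\ldots$ for every concave penalty and all parameters.**

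***Index Terms*—ADMM, approximation algorithm, multitask learning, nonconvex optimization, NP-hardness, reduced-rank regression.**

## I. Introduction and Related Work

The subject of this article is the matrix problem

$$\Phi^\star=\min_{Z\in\mathbb R^{m\times n}}\Phi(Z),\qquad \Phi(Z)=\underbrace{\sum_{j=1}^n g(\sigma_j(Z))}_{h(Z)}+\underbrace{\sum_{i=1}^m\frac{\beta_i}{2}\|z_i-v_i\|^2}_{D(Z)}.\tag{1}$$

Here $z_i$ and $v_i$ are the rows of $Z$ and of a given matrix $V$, and $\beta_i>0$. The penalty $g:[0,\infty)\to[0,\infty)$ is concave, with $g(0)=0$ and $g\not\equiv0$. It is therefore nondecreasing, and it may jump at zero.

### A. Motivating Application: Multitask Learning

Wang, Yan, Jin, and Li [1] minimize $\sum_i f_i(x_i)+h(X)$, where row $x_i$ of $X$ is the model of task $i$. When all nodes are active, their ADMM reads

$$\begin{cases}Z^{k+1}\text{ solves (1) with }v_i=x_i^k-\lambda_i^k/\beta_i,\\ x_i^{k+1}=\arg\min_x f_i(x)+\frac{\beta_i}{2}\|x-z_i^{k+1}-\lambda_i^k/\beta_i\|^2,\\ \lambda_i^{k+1}=\lambda_i^k-\beta_i(x_i^{k+1}-z_i^{k+1}).\end{cases}\tag{2}$$

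Their regularizers include matrix-SCAD and matrix-MCP, and their analysis uses a global minimizer in the first line. The required size of $\beta_i$ depends on the smoothness of $f_i$, so it is natural for these parameters to differ. However, the closed forms offered in [1] for the master step have a single parameter. This suggests the following question.

*For which penalties and which task-dependent parameters can the master solve its subproblem?*

### B. Related Work

With equal parameters, (1) is solved by generalized singular value thresholding [2]. Unequal parameters appear in the ADMM of Hong *et al.* [3], where $h$ is convex. They also appear in the block-coordinate method of Latafat *et al.* [4], which calls a global proximal map of a nonconvex function in a diagonal metric.

Problem (1) is also the canonical form of penalized multivariate regression,

$$\min_C\ \tfrac12\|Y-XC\|_F^2+h(C),\tag{3}$$

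with the eigenvalues of $X^TX$ as the $\beta_i$. The rank penalty gives a closed form [5], and the nuclear norm gives a convex problem. Rohde and Tsybakov [6] study the statistics of Schatten-$p$ penalties. Chen *et al.* [7] obtain a closed form for an adaptive nuclear norm by penalizing $XC$ instead of $C$. Carlsson [8] shows that a sufficiently curved quadratic envelope, such as MCP, preserves the global minimum of the rank-penalized problem. The tractable cases below are thus essentially known.

Existing hardness results concern other structures. Sparse regression with concave penalties is NP-hard [9], but it separates into scalar problems when the quadratic is diagonal. Low-rank approximation is NP-hard under entrywise weights [10], but easy under row weights. Quadratic optimization over the Grassmannian is NP-hard [11]. Closest to our setting, Shu [12] proved NP-hardness of the unbalanced Procrustes problem, which is least squares with all singular values of $C$ constrained to equal one. That constraint is not a concave penalty. We know of no earlier hardness result or universal approximation factor for (1) or (3).

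### C. Main Contributions

1) For every concave $g$ and every interval of parameters, we classify the complexity of (1). Outside three elementary cases, it has no polynomial-time approximation scheme unless P = NP. No smoothness of $g$ is assumed.
2) We show that (3) is hard for every concave penalty other than multiples of the rank and the nuclear norm. This holds even when the condition number of $X$ is arbitrarily close to one.
3) We give a deterministic algorithm that loses at most a factor $e$ on $h$ and no factor on $D$.

Section II derives a reformulation and the algorithm. Section III states the results, Section IV applies them to common penalties, and Section V concludes. The longer proofs are in the appendices.

*Notations:* For matrices, $\|\cdot\|$ is the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $[A,B]=AB-BA$. Projectors are orthogonal, and $P^\perp=I-P$. The numbers $\sigma_j(Z)^2$ are the $n$ eigenvalues of $Z^TZ$. The letter $Q=(q_1,\ldots,q_n)$ denotes an orthonormal basis. We set $G=\sup g\in(0,\infty]$ and $\infty\cdot0=0$.

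## II. Proposed Algorithm Framework

We combine the half-quadratic representation [13] with the change of basis used in multitask feature learning [14]. For $w\in[0,\infty]$, let

$$\theta(w)=\sup_{\sigma\ge0}\{g(\sigma)-w\sigma^2/2\}.$$

This function is nonnegative, nonincreasing, lower semicontinuous, and finite for $w>0$. It satisfies $\theta(0)=G$ and $\theta(\infty)=0$. Moreover,

$$g(\sigma)=\min_{w\in[0,\infty]}\{\theta(w)+w\sigma^2/2\}.\tag{4}$$

For $\sigma=0$, the minimum is attained at $w=\infty$. For $\sigma>0$, it is attained at $w=\xi/\sigma$, where $\xi\ge0$ is a supergradient of $g$ at $\sigma$. Indeed, $g(s)\le g(\sigma)+\xi(s^2-\sigma^2)/(2\sigma)$ for all $s\ge0$.

Define

$$c_\beta(w)=\frac{\beta w}{2(\beta+w)},\qquad c_\beta(\infty)=\frac\beta2,\qquad K(w)=\sum_i c_{\beta_i}(w)v_iv_i^T.$$

The matrix $K(w)$ is nondecreasing in the semidefinite order. For every $q$,

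$$q^TK(w)q=\min_{y\in\mathbb R^m}\Big\{\frac w2\|y\|^2+\sum_i\frac{\beta_i}{2}(y_i-v_i^Tq)^2\Big\},\tag{5}$$

with unique minimizer $y_i=\beta_iv_i^Tq/(\beta_i+w)$.

*Lemma 1:* We have

$$\Phi^\star=\min_{Q,\,w_1,\ldots,w_n}\ \sum_{j=1}^n\big\{\theta(w_j)+q_j^TK(w_j)q_j\big\}.\tag{6}$$

For any $Q$ and $w_1,\ldots,w_n$, the matrix with rows

$$z_i=\sum_j\frac{\beta_i}{\beta_i+w_j}(v_i^Tq_j)\,q_j\tag{7}$$

has objective value at most the sum in (6).

*Proof:* For concave $\phi$ and symmetric $A$, Jensen's inequality gives

$$\sum_j\phi(q_j^TAq_j)\ge\operatorname{tr}\phi(A),\tag{8}$$

with equality for an eigenbasis. Taking $\phi(t)=g(\sqrt t)$ and $A=Z^TZ$ shows that $h(Z)=\min_Q\sum_jg(\|Zq_j\|)$. For fixed $Q$, the term $D$ separates over the vectors $Zq_j$. Apply (4) and (5) to each of them. ∎

The algorithm restricts the weights $w_j$ to a dyadic grid. It then chooses the nested subspaces that receive small weights by solving a shortest-path problem. For $A\succeq0$, let $\tau_k(A)$ be the sum of the eigenvalues that remain after the $k$ largest are removed. We assume $V\ne0$, since otherwise $Z=0$ is optimal.

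---

**Algorithm 1** Nested Spectral Thresholding

**Initialization.** Given $\varepsilon>0$, put $t_l=2^l\varepsilon/\|V\|_F^2$ for $0\le l<L$. Here $L$ is the least positive integer with $t_{L-1}\ge\max_i\beta_i^2\|V\|_F^2/\varepsilon$. Put $t_L=\infty$, $\theta_l=\theta(t_l)$, and $K_l=K(t_l)$.

**Procedure.**

(a) Form a graph on the integer pairs $(l,r)$ with $0\le l\le L$ and $0\le r\le5n$. For $l<l'$ and $r\le r'$, the arc $(l,r)\to(l',r')$ has length
$$r'(\theta_l-\theta_{l'})+\tau_{r'-r}(K_{l'}-K_l).$$

(b) Find a shortest path from $(0,0)$ to the set of nodes with $l=L$.

(c) Follow the path, starting with an empty orthonormal system. On the arc $(l,r)\to(l',r')$, extend the system minimally so that its span contains $\min(r'-r,n)$ leading eigenvectors of $K_{l'}-K_l$. Give the new vectors weight $t_l$.

(d) Complete the basis with vectors of weight $\infty$. Return the matrix $\widehat Z$ given by (7).

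---

### A. Discussions on the Joint Function $h$

Two numbers govern the complexity of (1). The first is the weak convexity modulus

$$\rho^+=\inf\{\beta\ge0:\ g(\sigma)+\beta\sigma^2/2\text{ is convex on }[0,\infty)\},$$

with $\inf\emptyset=\infty$. For the second, when $G<\infty$, let

$$g_\beta(\sigma)=G-\big(\sqrt G-\sigma\sqrt{\beta/2}\big)_+^2$$

be the MCP function of height $G$ and curvature $\beta$. Put

$$\rho^-=\sup\{\beta>0:\ g\ge g_\beta\}.$$

We take $\rho^-=0$ if this set is empty or $G=\infty$. The function $g_\beta$ is continuous and nondecreasing in $\beta$, and its $\theta$-function is $G\beta/(\beta+w)$. Hence, by (4), for $\beta>0$,

$$\beta\le\rho^-\iff G<\infty\ \text{ and }\ \theta(w)\ge\frac{G\beta}{\beta+w}\ \text{ for all }w.\tag{9}$$

We always have $\rho^-\le\rho^+$. To see this, suppose that $g\ge g_\beta$ and $\rho^+<\infty$. Then $g=G$ to the right of $\sigma_0=\sqrt{2G/\beta}$, so the convex function $g(\sigma)+\rho^+(\sigma-\sigma_0)^2/2$ is minimized at $\sigma_0$. Evaluating it at zero gives $\rho^+\ge\beta$.

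Finally, call a pair $0<b_1<b_2$ *exceptional* if

$$\theta(w)\equiv\frac{a_1}{b_1+w}+\frac{a_2}{b_2+w}\quad\text{for some }a_1,a_2>0.$$

A rational function determines its poles, so each $g$ has at most one exceptional pair. The usual penalties have none (Appendix A).

## III. Theoretical Complexity Results

*Assumptions:*

1) The penalty $g$ is fixed and is as in (1).
2) Hardness statements refer to rational input in the Turing model.
3) Operation counts treat an $n\times n$ eigendecomposition as $\mathcal O(n^3)$ operations. They allow evaluation of $\theta$, which is a scalar concave maximization.

*Theorem 1:* Fix $0<\underline\beta\le\overline\beta<\infty$, and consider the instances of (1) with all $\beta_i\in[\underline\beta,\overline\beta]$.

1) If $\underline\beta=\overline\beta$ or $\overline\beta\le\rho^-$, then one eigendecomposition reduces (1) to $n$ scalar problems. If $\underline\beta\ge\rho^+$, then (1) is convex.
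2) In every other case, there is $\varepsilon>0$ such that approximating $\Phi^\star$ within a factor $1+\varepsilon$ is NP-hard.

More precisely, let $0<b_1<b_2$ be any nonexceptional rational pair with

$$b_1<\rho^+\qquad\text{and}\qquad b_2>\rho^-.\tag{10}$$

Then hardness holds for instances in which $n$ tasks have parameter $b_1$, the other $n$ tasks have parameter $b_2$, and $\|V\|$ is bounded by a constant.

*Theorem 2:* For every $g$ and all $\beta_i>0$, Algorithm 1 returns a matrix with

$$\Phi(\widehat Z)\le\min_Z\{e\,h(Z)+D(Z)\}+\varepsilon\le e\,\Phi^\star+\varepsilon.\tag{11}$$

The proofs are in Appendices B and C. The hardness proof has two main steps.

1) For symmetric $T$ and skew-symmetric $S$, consider
$$\mu(T,S)=\min_{P\text{ a projector}}\|[T,P]-S\|_F.\tag{12}$$
We show that $\mu^2$ is hard to estimate within a constant times the dimension, even when $T$ and $S$ have bounded norm. (After expansion, the squared objective has the form studied, for fixed rank, by Ayral *et al.* [15].)
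2) With two parameter values, each term of (6), minimized over $w_j$, is a concave function of two quadratic forms in $q_j$. Under (10), this function has a curved ridge. Near the ridge, the second-order part of (6) is exactly (12).

### A. Discussions and Computational Complexity

*Corollary 1:* Suppose $h$ is neither a multiple of the rank nor a multiple of the nuclear norm. For every $\chi>1$, the optimal value of (3) is NP-hard to approximate within some constant factor, even for diagonal $X$ with condition number at most $\chi$.

*Proof:* If $\rho^+=0$, then $g$ is linear. If $\rho^-=\infty$, then $g=G$ on $(0,\infty)$. Both cases are excluded, so $[\rho^-,\rho^+]$ contains a finite $\beta>0$. Choose a nonexceptional pair of rational squares $b_1<\beta<b_2$ close to $\beta$. Apply Theorem 1 with $X=\operatorname{diag}(\sqrt{\beta_i})$ and $Y=XV$. ∎

Theorem 2 also applies to (3), for every design. Diagonalizing $X^TX$ turns (3) into (1) plus a nonnegative constant. Rows with $\beta_i=0$ can be set to zero, since this increases no singular value.

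The hard instances actually occur in (2). Take $f_i(x)=\frac{\beta_i}{4}\|x-\frac32v_i\|^2$. The gradient Lipschitz constant is $L_i=\beta_i/2$, and the task subproblem has modulus $\gamma_i=3\beta_i/2$. The conditions $\beta_i\ge L_i$ and $\beta_i\gamma_i\ge2L_i^2$ of [1] therefore hold. The zero initialization of [1] gives $Z^1=0$, $x_i^1=v_i/2$, and $\lambda_i^1=-\beta_iv_i/2$. The second master step is then (1) with the prescribed $V$.

Algorithm 1 uses $L=\mathcal O(\log(2+\max_i\beta_i\|V\|_F^2/\varepsilon))$ evaluations of $\theta$. It computes $\mathcal O(L^2)$ eigendecompositions and searches an acyclic graph with $\mathcal O(L^2n^2)$ arcs. Its total cost is $\mathcal O(Lmn^2+L^2n^3)$.

## IV. Examples and Discussion

Table I specializes Theorem 1 to two rational parameter values $b_1<b_2$. The thresholds are computed in Appendix A.

**TABLE I. Thresholds and Hard Parameter Pairs**

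| Penalty | $\rho^-$ | $\rho^+$ | Hard pairs |
|---|---|---|---|
| Nuclear norm | $0$ | $0$ | none |
| Rank | $\infty$ | $\infty$ | none |
| Matrix-SCAD | $1/(a+1)$ | $1/(a-1)$ | $b_1<1/(a-1)$ and $b_2>1/(a+1)$ |
| Matrix-MCP | $1/a$ | $1/a$ | $b_1<1/a<b_2$ |
| $\lambda\min(\sigma,a)$ | $\lambda/(2a)$ | $\infty$ | $b_2>\lambda/(2a)$ |
| $\lambda\log(1+\sigma/a)$ | $0$ | $\lambda/a^2$ | $b_1<\lambda/a^2$ |
| $\lambda\sigma^p$, $0<p<1$ | $0$ | $\infty$ | all |

For example, take matrix-MCP with $a=3$. Parameters in $\{1/4,1/3\}$ give a closed form, and parameters in $\{1/3,1/2\}$ give a convex problem. Parameters in $\{1/4,1/2\}$ give an NP-hard problem.

The group-SCAD and group-MCP penalties of [1] behave differently. For them, (6) holds with $Q$ fixed to the coordinate basis. The master step is then $n$ scalar minimizations for any parameters.

The experiments in [1] with these penalties use the common value $\beta_i=100$, so they fall under part 1 of Theorem 1. In general, one can avoid hardness by raising all parameters to their maximum, or to at least $\rho^+$ when it is finite. Theorem 1 shows that some restriction of this kind is necessary.

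## V. Conclusion

We have classified the master step for every concave spectral penalty and every interval of task parameters, and we have approximated it within a universal factor. Several points remain open. Our hardness factor is close to one and not explicit, so the best approximation ratio is undetermined. The two-point parameter set formed by an exceptional pair is not classified, although every interval is. Finally, Theorem 2 concerns a single master step, and we make no convergence claim for (2) when that step is only approximated.

## Appendix A. Thresholds of SCAD-Type and MCP-Type Penalties

SCAD has derivative $\min\{\lambda,(a\lambda-\sigma)_+/(a-1)\}$ and height $G=(a+1)\lambda^2/2$. MCP has derivative $(\lambda-\sigma/a)_+$ and height $G=a\lambda^2/2$. The values of $\rho^+$ in Table I follow by inspecting $g'$. Unbounded penalties have $\rho^-=0$, and the rank penalty dominates every $g_\beta$.

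The function $g_\beta$ has slope $\sqrt{2G\beta}$ at zero. For SCAD, MCP, and the capped penalty, it follows that $\rho^-\le\lambda^2/(2G)$. Equality holds in each case, because $g\ge g_\beta$ at $\beta=\lambda^2/(2G)$:

- For MCP, $g=g_\beta$.
- For the capped penalty, $g_\beta\le\min(\lambda\sigma,G)=g$.
- For SCAD, the same bound gives $g\ge g_\beta$ outside $(\lambda,a\lambda)$. On $[\lambda,a\lambda]$, the difference $g-g_\beta$ is concave and nonnegative at both ends.

No penalty in Table I has an exceptional pair. The unbounded ones have $\theta(0)=\infty$. SCAD and the capped penalty have $\theta(w)=\lambda^2/(2w)$ for large $w$. For MCP, $\theta$ has a single pole. For the rank, $\theta$ is constant on $[0,\infty)$.

## Appendix B. Proof of Theorem 1

We use two published facts.

**(F1)** There is $\varepsilon_0>0$ for which the following task is NP-hard [16]. Given a 3-regular graph on $k$ vertices, estimate within $\varepsilon_0k$ the least number of edges left uncut by a bipartition.

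**(F2)** The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) [17]. Let $E_1,\ldots,E_6$ be its elementary generators. Then there is an absolute constant $C_0$ such that, in every finite-dimensional orthogonal representation $\pi$, each vector $\xi$ lies within $C_0\max_l\|\pi(E_l)\xi-\xi\|$ of the subspace of invariant vectors.

The idea of applying (F2) to conjugation on matrices comes from the theory of dimension expanders [18]. Two lemmas precede the proof of the theorem.

*Lemma 2:* There are constants $C_1,\varepsilon_1>0$ such that estimating $\mu(T,S)^2$ within $\varepsilon_1n$ is NP-hard for rational $n\times n$ matrices $T=T^T$ and $S=-S^T$ of norm at most $C_1$.

*Proof:* Fix a small rational $\eta>0$, to be chosen at the end. All $\mathcal O$-constants in this proof are absolute. Take a 3-regular graph on $k$ vertices, with $k$ sufficiently large. For $y\in\{\pm1\}^k$, let $u(y)$ be the number of uncut edges, and let $u^\star=\min_yu(y)$.

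*Step 1 (Encoding the vertices).* Choose distinct primes $p_1,\ldots,p_k\in[k^2,2k^2]$. Let $\Omega_v$ be the set of points of the projective plane over $\mathbb F_{p_v}$. Put $M=\min_v\#\Omega_v$ and $d=\sum_v\#\Omega_v$. Then $kM\le d\le4kM$ and $M\ge\eta^{-2}$. For a matrix of any size, write $|X|=\|X\|_F/\sqrt d$.

Let $U_1,\ldots,U_6$ be the permutation matrices of $E_1,\ldots,E_6$ acting on the disjoint union of the $\Omega_v$, and let $U_0=I$. For $a\in\mathbb R^k$, let $\Lambda_a$ be the diagonal matrix equal to $a_v$ on $\Omega_v$. It commutes with every $U_l$. We claim that, for symmetric $X$ with $\|X\|\le1$,

$$|X^2-I|+\max_l|[U_l,X]|=\mathcal O(\eta)\ \Longrightarrow\ |X-\Lambda_y|=\mathcal O(\eta)\text{ for some }y\in\{\pm1\}^k.\tag{13}$$

Let $\bar X$ be the average of the conjugates of $X$ under the finite group generated by the $U_l$. Then $\|\bar X\|\le1$, and (F2) gives $|X-\bar X|=\mathcal O(\eta)$.

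By the Chinese remainder theorem, some power of $E_l$ acts as $E_l$ on $\Omega_v$ and trivially on the other planes. The groups $SL_3(\mathbb F_{p_v})$ therefore act independently, and each is doubly transitive on its plane. Hence $\bar X=\Lambda_a+Y$, where $Y$ is constant on each $\Omega_v\times\Omega_{v'}$.

Vectors supported on $\Omega_v$ with zero sum are eigenvectors of $\bar X$ with eigenvalue $a_v$, so $a_v\in[-1,1]$. Thus $\|Y\|\le2$ and $\operatorname{rank}Y\le k$, which gives $|Y|\le2\eta$. It follows that $|X-\Lambda_a|$ and $|\Lambda_a^2-I|$ are $\mathcal O(\eta)$. Let $y_v$ be a nearest sign to $a_v$. Its distance from $a_v$ is at most $1-a_v^2$, and (13) follows.

*Step 2 (The instance).* Number the points of each plane. For every edge $vv'$ and every $j\le M$, join the $j$th points of $\Omega_v$ and $\Omega_{v'}$. The adjacency matrix $H$ of this graph satisfies

$$\|H\|\le3,\qquad\|\Lambda_yH+H\Lambda_y\|_F^2=8Mu(y).\tag{14}$$

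Let $n=9d$, and index the $d\times d$ blocks by $0,\ldots,8$. Put $T=\eta^{-2}\operatorname{diag}(0,I,2I,\ldots,8I)$. Define $S$ by

$$S_{7l}=I,\quad S_{8l}=U_l\quad(0\le l\le6),\qquad S_{78}=\eta H,$$

and by skew-symmetry, with all other blocks zero. Then $\|S\|=\mathcal O(1)$. We will prove that

$$\mu(T,S)/\sqrt d=2\eta\sqrt{Mu^\star/d}+\mathcal O(\eta^2).\tag{15}$$

*Step 3 (Upper bound).* Take an optimal $y$. Let $J_y$ be block diagonal, with blocks $0,\ldots,6$ equal to $-\Lambda_y$ and blocks $7,8$ equal to $\Lambda_y$. Put $S^\pm=(S\pm J_ySJ_y)/2$. Only blocks $(7,8)$ and $(8,7)$ of $S^+$ can be nonzero, and (14) gives $|S^+|=2\eta\sqrt{Mu^\star/d}$.

Define $W$ by $W_{cc}=0$ and $W_{cc'}=\eta^2S^-_{cc'}/(c-c')$. This matrix is symmetric and anticommutes with $J_y$. It also satisfies $[T,W]=S^-$ and $\|W\|=\mathcal O(\eta^2)$. Since $(J_y+2W)^2=I+4W^2$, the matrix

$$J=(J_y+2W)(I+4W^2)^{-1/2}$$

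is a symmetric involution, and $\|J-J_y-2W\|=\mathcal O(\eta^4)$. Because $[T,J_y]=0$ and $\|T\|=8\eta^{-2}$, the projector $P=(I+J)/2$ satisfies $\|[T,P]-S^-\|=\mathcal O(\eta^2)$. This proves the upper bound in (15).

*Step 4 (Lower bound).* Now let $P$ be optimal in (12), and put $J=2P-I$. By Step 3, $|[T,P]-S|=\mathcal O(\eta)$, so $|[T,J]|=\mathcal O(1)$. Let $J'=\operatorname{diag}(J_0,\ldots,J_8)$ be the block diagonal part of $J$. The form of $T$ gives $|J-J'|=\mathcal O(\eta^2)$. Each $J_c$ is therefore a symmetric contraction with $|J_c^2-I|=\mathcal O(\eta^2)$.

The map $X\mapsto(X+JXJ)/2$ is an orthogonal projection that annihilates $[T,P]$. Hence

$$\mu/\sqrt d\ge\tfrac12|JS+SJ|\ge\tfrac12|J'S+SJ'|-\mathcal O(\eta^2).\tag{16}$$

Blocks $(7,l)$ and $(8,l)$ show that $|J_7+J_l|$ and $|J_8U_l+U_lJ_l|$ are $\mathcal O(\eta)$. Taking $l=0$ gives $|J_8-J_7|=\mathcal O(\eta)$. It then follows that $|[U_l,J_7]|=\mathcal O(\eta)$ for all $l$. By (13), both $J_7$ and $J_8$ lie within $\mathcal O(\eta)$ of some $\Lambda_y$. Keeping only blocks $(7,8)$ and $(8,7)$ in (16), we obtain

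$$\mu/\sqrt d\ge\frac{\eta}{\sqrt2}|J_7H+HJ_8|-\mathcal O(\eta^2)\ge2\eta\sqrt{Mu(y)/d}-\mathcal O(\eta^2).$$

This proves (15).

Squaring (15) gives $\mu^2=4\eta^2Mu^\star+\mathcal O(\eta^3d)$. An estimate of $\mu^2$ within $\eta^3n$ therefore yields $u^\star$ within $\mathcal O(\eta k)$. Choose $\eta$ small enough for (F1). The construction takes polynomial time, since $d=\mathcal O(k^5)$. ∎

Now fix a nonexceptional pair satisfying (10). Use the variable $x=c_{b_1}(w)$, which ranges over $\mathcal I=[0,b_1/2]$, and write $\vartheta(x)=\theta(w)$. Then

$$c_{b_2}(w)=\omega(x):=\frac{x}{1-\Delta x},\qquad\Delta=\frac2{b_1}-\frac2{b_2}>0.$$

The function $\omega$ is smooth and strictly convex on $\mathcal I$. For real $r$ and $s$, define

$$\Psi(r,s)=\min_{x\in\mathcal I}\{\vartheta(x)+rx+s\omega(x)\}.\tag{17}$$

*Lemma 3:* There are constants $r_0,s_0>0$, $x_-<x_+$, $\kappa_\pm\ge0$ with $\kappa_-+\kappa_+>0$, and $r_1,\psi_0,\psi_1\in\mathbb R$ such that, as $\delta\to0$,

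$$\Psi(r_0+\delta r_1t+\delta^2\nu,\ s_0+\delta t)=\psi_0+\delta\psi_1t+\delta^2\min_\pm\{x_\pm\nu-\kappa_\pm t^2\}+o(\delta^2),\tag{18}$$

uniformly for bounded $t$ and $\nu$.

*Proof: Step 1 (Regularity).* For $0<w<\infty$, replacing $g(0)$ by $g(0+)$ does not change $\theta(w)$. After this replacement, the supremum defining $\theta(w)$ has a unique maximizer $\sigma_w$, and $\theta'(w)=-\sigma_w^2/2$. The number $w\sigma_w$ is a supergradient at $\sigma_w$, so

$$(w\sigma_w-w'\sigma_{w'})(\sigma_w-\sigma_{w'})\le0.$$

This gives $w|\sigma_w-\sigma_{w'}|\le|w-w'|\sigma_{w'}$. Hence $\vartheta'$ exists and is locally Lipschitz in the interior of $\mathcal I$.

Let $\mathcal X(r,s)$ be the set of minimizers in (17). The function $\Psi$ is Lipschitz, and $\mathcal X$ has nonempty compact values and a closed graph. If $r<r'$, then $\max\mathcal X(r',s)\le\min\mathcal X(r,s)$. The minimizers tend to $0$ as $r\to\infty$ and to $b_1/2$ as $r\to-\infty$. Every interior minimizer satisfies

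$$\vartheta'(x)+r+s\omega'(x)=0.\tag{19}$$

*Step 2 (A jump of the minimizer).* We find $r^\circ>0$ and $s^\circ\ge0$ with two properties:

(i) $\mathcal X(r^\circ,s^\circ)$ is not an interval.

(ii) For $r>0$ and $s>s^\circ$, the set $\mathcal X(r,s)$ does not contain both endpoints of $\mathcal I$.

Let $\mathcal E$ be the set of $(r,s)\in[0,\infty)^2$ at which both endpoints are minimizers.

Suppose first that $\mathcal E\ne\emptyset$. Then $G<\infty$, the set $\mathcal E$ is a closed subset of the segment $b_1r+b_2s=2G$, and $\Psi=G$ on $\mathcal E$. Let $(r^\circ,s^\circ)$ be the point of $\mathcal E$ with the largest $s$, so that (ii) holds. If $r^\circ=0$, then $\theta(w)+Gw/(b_2+w)\ge G$ for all $w$. By (9), this contradicts $b_2>\rho^-$. If (i) fails, then $\mathcal X(r^\circ,s^\circ)=\mathcal I$, and so

$$\theta(w)=\frac{r^\circ b_1^2}{2(b_1+w)}+\frac{s^\circ b_2^2}{2(b_2+w)}.$$

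For $s^\circ>0$, this makes the pair exceptional. For $s^\circ=0$, it gives $g=g_{b_1}$ by (4), and hence $\rho^+=b_1$. Both are excluded.

Suppose next that $\mathcal E=\emptyset$. Take $s^\circ=0$, so that (ii) is automatic. The function $g(\sigma)+b_1\sigma^2/2$ is lower semicontinuous, superlinear, and strictly increasing. It is not convex, because $b_1<\rho^+$. Take a supporting line of its convex envelope at a point where the function lies strictly above the envelope. This line touches the graph on both sides of that point, and its slope is $b_1v$ for some $v>0$. Thus the minimizers of $g(\sigma)+b_1(\sigma-v)^2/2$ do not form an interval. By (4) and (5), they are the image of $\mathcal X(v^2,0)$ under $x\mapsto v(1-2x/b_1)$. So (i) holds with $r^\circ=v^2$.

*Step 3 (The ridge).* Choose $\bar x\notin\mathcal X(r^\circ,s^\circ)$ between two points of that set. By monotonicity, $\bar x\notin\mathcal X(r,s^\circ)$ for every $r$. By (19) and the closed graph, the same holds for all $s$ in some interval $[s^\circ,s^1)$. On that interval, define

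$$r(s)=\sup\{r:\max\mathcal X(r,s)>\bar x\},\qquad\psi(s)=\Psi(r(s),s).$$

Let $x_-(s)$ and $x_+(s)$ be the least and greatest points of $\mathcal X(r(s),s)$. Step 1 gives $x_-(s)<\bar x<x_+(s)$ and $r(s^\circ)=r^\circ$.

For $s<s'$, consider the strictly convex function

$$x\mapsto(s'-s)\omega(x)+(r(s')-r(s))x-(\psi(s')-\psi(s)).$$

It is nonnegative at $x_\pm(s)$ and nonpositive at $x_\pm(s')$. It is therefore negative strictly between $x_-(s')$ and $x_+(s')$. Consequently, $x_-$ is nondecreasing and $x_+$ is nonincreasing. The function also has zeros $\xi_\pm$ between $x_\pm(s)$ and $x_\pm(s')$. With $R(\xi_-,\xi_+)=-(\omega(\xi_+)-\omega(\xi_-))/(\xi_+-\xi_-)$, this gives

$$\frac{r(s')-r(s)}{s'-s}=R(\xi_-,\xi_+),\qquad\frac{\psi(s')-\psi(s)}{s'-s}=\omega(\xi_\pm)+\xi_\pm R(\xi_-,\xi_+).$$

So $r$ and $\psi$ are Lipschitz, and we may decrease $s^1$ to ensure $r(s)>0$. Outside a countable set,

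$$r'=R(x_-,x_+),\qquad\psi'=\omega(x_\pm)+x_\pm R(x_-,x_+).\tag{20}$$

By Lebesgue's theorem, both monotone functions $x_\pm$ are differentiable at some $s_0\in(s^\circ,s^1)$. From now on, $x_\pm$ and $x'_\pm$ without an argument denote values at $s_0$. Integrating (20) gives

$$r(s_0+t)=r_0+r_1t+r_2t^2+o(t^2),\qquad\psi(s_0+t)=\psi_0+\psi_1t+\psi_2t^2+o(t^2).$$

Differentiating the right-hand sides of (20) at $s_0$ gives

$$\kappa_\pm:=r_2x_\pm-\psi_2=-\tfrac12\big(\omega'(x_\pm)+r_1\big)x'_\pm.$$

Strict convexity implies $\omega'(x_-)<-r_1<\omega'(x_+)$, so $\kappa_\pm\ge0$.

By (ii), at least one of $x_\pm$ is interior, and (19) holds along that branch near $s_0$. Suppose the derivative of that branch vanished. Then (19) and the Lipschitz continuity of $\vartheta'$ would give $r_1+\omega'(x_\pm)=0$, a contradiction. Hence $\kappa_-+\kappa_+>0$.

*Step 4 (Expansion).* Put $s=s_0+\delta t$. The first argument in (18) equals $r(s)+\zeta$, where $\zeta=\delta^2(\nu-r_2t^2)+o(\delta^2)$. Testing $x_\pm(s)$ in (17) gives

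$$\Psi(r(s)+\zeta,s)\le\psi(s)+\min_\pm x_\pm(s)\zeta.$$

Conversely, any $x\in\mathcal X(r(s)+\zeta,s)$ satisfies $\Psi(r(s)+\zeta,s)\ge\psi(s)+x\zeta$. By the closed graph, such an $x$ lies within $o(1)$ of $[x_-,x_+]$. Therefore

$$\Psi(r(s)+\zeta,s)=\psi(s)+\min_\pm x_\pm\zeta+o(\delta^2),$$

uniformly for bounded $t$ and $\nu$. Substituting the expansions of $\psi$ and $\zeta$ gives (18). ∎

*Proof of Theorem 1, part 1:* If all $\beta_i$ equal $\beta$, then $K(w)=c_\beta(w)V^TV$. Each term of (6), minimized over $w_j$, is a concave function of $q_j^TV^TVq_j$. By (8), an eigenbasis of $V^TV$ is optimal.

Suppose that $\overline\beta\le\rho^-$. For a unit vector $q$, put $\alpha=q^TK(\infty)q$. By (9),

$$\theta(w)+q^TK(w)q\ge\frac{\overline\beta G+w\alpha}{\overline\beta+w}\ge\min(G,\alpha).$$

The last value is attained at $w=0$ or $w=\infty$. By (8), an eigenbasis of $K(\infty)$ is optimal.

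Suppose that $\underline\beta\ge\rho^+$. The function $g(|\sigma|)+\rho^+\sigma^2/2$ is convex and even. The sum of such a function over the singular values is convex in $Z$ [19]. The rest of $\Phi$ is a convex quadratic.

*Part 2:* If part 1 does not apply, the interval contains infinitely many rational pairs satisfying (10). At most one of them is exceptional. It therefore suffices to prove the last assertion of the theorem.

Let $V_1$ and $V_2$ consist of the rows with parameters $b_1$ and $b_2$, and put $A_i=V_i^TV_i$. Lemma 1 gives

$$\Phi^\star=\min_Q\sum_j\Psi(q_j^TA_1q_j,\ q_j^TA_2q_j).\tag{21}$$

Take $T$ and $S$ from Lemma 2, and put $\kappa=\kappa_-+\kappa_+$. Define the symmetric matrices

$$N=\frac{(\kappa_+-\kappa_-)T^2-\kappa[T,S]}{x_+-x_-},\qquad A_1=r_0I+\delta r_1T+\delta^2N,\qquad A_2=s_0I+\delta T.$$

The norms of $T$ and $N$ are bounded independently of the instance. Thus $A_1,A_2\succ0$ for small $\delta$, and (18) gives

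$$\Phi^\star=n\psi_0+\delta\psi_1\operatorname{tr}T+\delta^2\Gamma+n\,o(\delta^2),$$

uniformly over the instances, where

$$\Gamma=\min_Q\sum_j\min_\pm\{x_\pm q_j^TNq_j-\kappa_\pm(q_j^TTq_j)^2\}.$$

Let $P$ project onto the span of the vectors assigned the sign $+$. For fixed $P$, the best basis diagonalizes $PTP$ and $P^\perp TP^\perp$. Hence

$$\Gamma=\min_P\big\{x_-\operatorname{tr}N+(x_+-x_-)\operatorname{tr}(NP)-\kappa_+\|PTP\|_F^2-\kappa_-\|P^\perp TP^\perp\|_F^2\big\}.$$

We have $\|PTP\|_F^2=\operatorname{tr}(T^2P)-\frac12\|[T,P]\|_F^2$, and likewise for $P^\perp$. We also have $\operatorname{tr}([T,S]P)=\langle S,[T,P]\rangle$. By the choice of $N$, the terms in $\operatorname{tr}(T^2P)$ cancel, leaving

$$\Gamma=x_-\operatorname{tr}N-\kappa_-\operatorname{tr}T^2-\frac\kappa2\|S\|_F^2+\frac\kappa2\mu(T,S)^2.$$

Fix $\delta>0$ so small that, for every instance,

$$\Big|\Phi^\star-\Phi_0-\frac{\kappa\delta^2}{2}\mu(T,S)^2\Big|\le\frac{\kappa\delta^2\varepsilon_1}{8}\,n,\tag{22}$$

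where $\Phi_0$ collects the explicit terms above.

It remains to make the data rational. The $A_i$ are combinations of $I$, $T$, $T^2$, and $[T,S]$ with fixed real coefficients. Their spectra lie in a fixed compact subset of $(0,\infty)$. Replace the coefficients by fixed rationals, and replace the square root by a fixed rational polynomial. For any prescribed constant $\varepsilon'>0$, this produces in polynomial time rational matrices $V_i$ of bounded norm with $\|V_i^TV_i-A_i\|\le\varepsilon'$. Since $\Psi$ is Lipschitz, (21) changes by $\mathcal O(\varepsilon'n)$. In the same way, $\Phi_0$ can be computed within $\varepsilon'n$.

Finally, $0\le\Phi^\star\le D(0)=\mathcal O(n)$. Choose the constants $\varepsilon'$ and $\varepsilon$ small enough. By (22), a $(1+\varepsilon)$-approximation of $\Phi^\star$ then determines $\mu^2$ within $\varepsilon_1n$, and Lemma 2 applies. The reduction depends on $g$ only through finitely many fixed rational constants. ∎

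## Appendix C. Proof of Theorem 2

For a basis with weights on the grid, and for $c\in\{1,e\}$, put

$$F_c=\sum_j\{c\,\theta(w_j)+q_j^TK(w_j)q_j\}.$$

Let $P_l$ project onto the span of the vectors with $w_j\le t_l$. Summation by parts gives

$$F_c=\operatorname{tr}K_0+\sum_{l=0}^{L-1}\Big\{c(\theta_l-\theta_{l+1})\operatorname{tr}P_l+\operatorname{tr}\big((K_{l+1}-K_l)P_l^\perp\big)\Big\}.\tag{23}$$

*Step 1 (The output).* On an arc $(l,r)\to(l',r')$ of the chosen path, the algorithm has $P_l=\cdots=P_{l'-1}$. This projector has rank at most $r'$, and its range contains the selected leading eigenvectors. Terms $l,\ldots,l'-1$ of (23), with $c=1$, therefore sum to at most the length of the arc. If $\ell$ is the length of the shortest path, Lemma 1 gives

$$\Phi(\widehat Z)\le\operatorname{tr}K_0+\ell.\tag{24}$$

*Step 2 (Rounding a competitor).* Fix any $Z$. Let $Q$ be a basis of its right singular vectors, and let $w_j^\star$ attain (4) at $\sigma_j(Z)$. Round each $w_j^\star$ up to the next grid value $w_j$. Put $D_j=\frac12\sum_i\beta_i((z_i-v_i)^Tq_j)^2$.

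If $t_0\le w_j^\star\le t_{L-1}$, then $w_j\le2w_j^\star$, and (5) gives

$$e\,\theta(w_j)+q_j^TK(w_j)q_j\le e\,\theta(w_j^\star)+w_j^\star\sigma_j^2+D_j\le e\,g(\sigma_j)+D_j.$$

Otherwise, use $c_\beta(t_0)\le t_0/2$ or $c_\beta(\infty)-c_\beta(w)\le\beta^2/(2w)$ to obtain

$$K(w_j)-K(w_j^\star)\preceq\frac{\varepsilon}{2\|V\|_F^2}V^TV.$$

The same bound then holds with the extra term $\varepsilon\|Vq_j\|^2/(2\|V\|_F^2)$. Summing over $j$, the rounded competitor satisfies

$$F_e\le e\,h(Z)+D(Z)+\varepsilon.\tag{25}$$

*Step 3 (A short path).* We use the randomized doubling argument from online bidding [20]. Let $P_l$ now denote the competitor's projectors, and put $n_l=\operatorname{tr}P_l$. Draw $\xi$ uniformly from $[0,1)$. Let $B_l$ be the least number of the form $e^{j+\xi}$, $j\in\mathbb Z$, that is at least $n_l$. Put $B_l=0$ if $n_l=0$. Then

$$B_l\le e\,n_l,\qquad\mathbb E B_l=(e-1)n_l.$$

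Split $\{0,\ldots,L-1\}$ into maximal runs on which $B_l$ is constant. Starting from $(0,0)$, represent each run $\{l,\ldots,l'-1\}$ by an arc $(l,r)\to(l',r')$ with $r'-r=n_{l'-1}\le B_l$. Successive nonzero values of $B_l$ grow by a factor of at least $e$, so

$$r'\le\frac{e}{e-1}B_l<5n.$$

These arcs thus form a path in the graph of Algorithm 1. The projectors are nested, and $K_{j+1}-K_j\succeq0$. Ky Fan's maximum principle therefore gives

$$\tau_{r'-r}(K_{l'}-K_l)\le\operatorname{tr}\big((K_{l'}-K_l)P_{l'-1}^\perp\big)\le\sum_{j=l}^{l'-1}\operatorname{tr}\big((K_{j+1}-K_j)P_j^\perp\big).$$

Consequently, for every $\xi$,

$$\ell\le\sum_{j=0}^{L-1}\Big\{\frac{e}{e-1}B_j(\theta_j-\theta_{j+1})+\operatorname{tr}\big((K_{j+1}-K_j)P_j^\perp\big)\Big\}.$$

Taking expectations and using (23) gives $\ell\le F_e-\operatorname{tr}K_0$. Together with (24) and (25), this proves (11). ∎
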